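# Sharp Breakdown Thresholds for Bayesian Robust Aggregation with a Spherical Gaussian Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian robust aggregation (Karakulev et al., 2025) averages the updates in Federated Learning with weights inferred by an EM iteration that starts at the sample mean. It uses a scalar likelihood. Its authors name the multivariate Gaussian as a possible improvement and argue informally against it. We determine how much robustness this modification can provide. Take the spherical Gaussian, $K$ clients and $d$ model weights, with $K$ and $d$ large. The least number of malicious clients that can keep the iteration arbitrarily far from the benign updates is

$$2c_\star K/d+\big(\log^*K-\log^*(d/K)\big)_+,$$

up to an error of $\eta K/d+O_\eta(1)$ for any fixed $\eta>0$. Here $c_\star\approx2.3645$ is the optimal cost of a classical linear search problem. For each fixed $M\ge2$, the dimension at which $M$ clients begin to suffice is $(2+o(1))K$ times the $(M-1)$-fold logarithm of $K$. These attacks need only a norm bound on the benign updates, and they force convergence to any sufficiently distant target. With a separate variance for each coordinate, two clients who know the benign mean suffice for some benign data already in dimension $O(\log K)$.

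## 1. Introduction

In Federated Learning (FL), clients train a shared model while keeping their data local (McMahan et al., 2017). In each round, the server receives $w_1,\dots,w_K\in\mathbb R^d$ and forms the next model

$$w=\mathcal A(w_1,\dots,w_K).$$

Some number $M$ of the clients may be *malicious* and submit arbitrary vectors. The most basic requirement on $\mathcal A$ is that they cannot move its output arbitrarily far. The $(M,\kappa)$-robustness guarantees known for Krum and related rules all imply this (Allouah et al., 2023; Bareilles et al., 2026).

Karakulev et al. (2025) prove such a guarantee, for every $M<K/2$, for the mean of the $K-M$ updates with the smallest variance. They then relax this combinatorial rule to an EM iteration that estimates the probability that each client is benign and does not need to know $M$. Their Limitations section considers replacing the scalar likelihood in this iteration by a multivariate Gaussian. It sets the option aside because the log-likelihood would grow with $d$ while the prior term would not. This leaves open whether robustness is really lost, and how much.

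Several earlier results are close to this question. The marginalized likelihood, introduced for robust learning by Karakulev et al. (2024), is that of a Gaussian plus a constant noise density (Banfield & Raftery, 1993; Hennig, 2004). Coretto & Hennig (2017) study the breakdown of its constrained global maximizer, which need not be the point that EM reaches. Reweighting schemes are known to tolerate a constant fraction of outliers when they start from the geometric median (Dalalyan & Minasyan, 2022), or when the data are Gaussian and the variance follows a prescribed schedule (Mukhoty et al., 2022). Maronna's (1976) bound $1/(d+1)$ concerns affine equivariant M-estimators that fit a full scatter matrix, so it does not cover the spherical model. Jin et al. (2016) use nested scales to trap EM for Gaussian mixtures with known variances. We know of no earlier matching bounds for the iteration considered here.

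We answer the question for the spherical Gaussian with large $K$ and $d$. We construct an attack and prove that no attack is essentially cheaper. The following table shows three regimes.

| Regime ($K,d$ large) | Malicious clients necessary and sufficient |
|---|---|
| $K\to\infty$, then $d\to\infty$ | $(2c_\star+o(1))K/d\approx4.73\,K/d$ |
| $d=\Theta(K)$ | $\log^*K+O(1)$ |
| $d\ge(2+\eta)K\ln K$, fixed $\eta>0$ | exactly $2$ |

Both directions follow from a reduction to an integer version of the one-sided linear search problem (Baryshnikov & Zharnitsky, 2012). We also show that a separate variance for each model weight can be far less robust than a common one.

## 2. Method

This section specifies the iteration and what it means to break it. We consider one communication round, and $t$ counts EM iterations.

**Multivariate relaxation.** The density of $\mathcal N(\mu,\sigma^2I/d)$ is

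$$p(w\mid\mu,\sigma^2)=\Big(\frac{d}{2\pi\sigma^2}\Big)^{d/2}\exp\Big(-\frac{d\,\|w-\mu\|^2}{2\sigma^2}\Big).\tag{1}$$

Replacing the number $d$ in this formula by $1$ gives the scalar likelihood of Karakulev et al. (2025).

**Numerical optimization.** Start with weights $q^1_k=1/K$ and a contamination level $\varepsilon=\varepsilon_0\in(0,1)$. Iteration $t=1,2,\dots$ computes

$$\mu_t=\sum_kq_k^tw_k,\qquad\sigma_t^2=\sum_kq^t_k\|w_k-\mu_t\|^2,\qquad p_k=p(w_k\mid\mu_t,\sigma_t^2).$$

It then performs the update

$$\lambda\leftarrow\frac{\varepsilon}{1-\varepsilon},\qquad\pi_k\leftarrow\frac{p_k}{p_k+\lambda},\qquad\varepsilon\leftarrow1-\frac1K\sum_k\pi_k\tag{2}$$

a finite, positive number of times, and sets $q_k^{t+1}=\pi_k/\sum_j\pi_j$. If all inputs coincide, their common value is returned. Otherwise $\sigma_t>0$ for all $t$.

This is Algorithm 1 of Karakulev et al. (2025) with the likelihood (1) and one convention. Their listing starts from $\varepsilon=0$, which is a fixed point of (2), so we start from any $\varepsilon_0\in(0,1)$. Our bounds do not depend on $\varepsilon_0$ or on the number of inner updates. They also hold if $\varepsilon$ is reset to $\varepsilon_0$ at any time, or is held fixed.

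**Breakdown.** Following Donoho & Huber (1983), we say that $M$ clients *cause breakdown* if, for some $K-M$ benign vectors,

$$\sup_{\text{malicious vectors}}\ \limsup_{t\to\infty}\|\mu_t\|=\infty.$$

Let $M^*(K,d)$ be the least such $M$. Breakdown rules out $(M,\kappa)$-robustness for every finite $\kappa$.

Our attacks achieve more. We say that $M$ clients *control* the rule if there are fixed numbers $\alpha_1,\dots,\alpha_M$ with the following property. For every $R$ and every target $w^*$ of sufficiently large norm, the submissions $\alpha_1w^*,\dots,\alpha_Mw^*$ force

$$\mu_t\to w^*\qquad\text{and}\qquad\pi_k\to0\ \text{ for every benign }k,$$

for all benign vectors of norm at most $R$. Control implies breakdown.

## 3. Attack Setup

We first describe the mechanism informally. Place the benign clients at the origin. A group of $n_1\ll K$ distant clients shifts the sample mean so that a point at $\mu_1$ is about $e^{b_1}$ times more likely than the origin, where $b_1=n_1d/(2K)$. The next iteration discards this group.

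A second group of $n_2$ clients, waiting at $\mu_1$, now carries the weight of $n_2e^{b_1}$ clients. At its own much smaller scale, it creates an advantage $b_2\approx n_2e^{b_1}d/(2K)$ for a third group. This continues until one group outweighs all the benign clients.

Accordingly, a *ladder of rate $H$* consists of integers $n_1,\dots,n_T\ge0$ and reals $b_0,\dots,b_T$ such that

$$b_0=0,\qquad0\le b_t\le H\,n_t\,e^{b_{t-1}}\quad(1\le t\le T).\tag{3}$$

Its *size* is $\sum_tn_t$ and its *height* is $b_T$. A sufficiently high ladder yields an attack.

**Proposition 3.1.** *Let $0<\zeta\le1/20$, $d\ge4$ and $d^6e^{-d/4}\le\zeta/5$. Take a ladder of rate $(1-3\zeta)d/(2K)$ with $T\ge1$ and $1/d\le b_1\le\dots\le b_T$. Take an integer $n_{T+1}$ and put $M=n_1+\dots+n_{T+1}$. If*

$$Me^{b_{T-1}}\le\zeta K\qquad\text{and}\qquad n_{T+1}e^{b_T}\ge20K,\tag{4}$$

*then $M$ clients control the rule.*

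Conversely, every successful attack by few clients contains a ladder, whatever its geometry.

**Proposition 3.2.** *(a) If $K\ge100$ and $d\ge4$, one client cannot cause breakdown.*

*(b) For every $\zeta\in(0,1/2]$ there are $\delta\in(0,1)$ and $d_0$ with the following property. If $d\ge d_0$, $M\sqrt d\le\delta K$, and $M$ clients cause breakdown, then some ladder of rate $(1+\zeta)d/(2K)$ has size at most $M-1$ and height at least $(1-\zeta)\ln(K/M)$.*

All proofs are in Appendix A.

## 4. Results

### 4.1. Spherical Likelihood

Without the integer constraint, the cheapest unbounded ladder has size $c_\star/H$, where

$$c_\star=\inf\Big\{\sum_{t\ge1}b_te^{-b_{t-1}}:\ b_0=0,\ b_t\ge0,\ b_t\to\infty\Big\}.\tag{5}$$

This is the optimal cost of one-sided linear search for an exponentially distributed target (Baryshnikov & Zharnitsky, 2012). Deleting the terms that are not strict records does not increase the cost, so increasing sequences suffice. The choice $b_t=t$ gives $c_\star<2.51$. Numerically $c_\star\approx2.3645$, but no proof uses this decimal value.

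Write $\ln_j$ for the $j$-fold logarithm and $\log^*x$ for the least $j\ge0$ with $\ln_jx\le1$. Put

$$\Lambda(K,d)=\max\{0,\ \log^*K-\log^*(d/K)\}.$$

**Theorem 4.1.** *For every $\eta>0$ there is $C$ such that, for all $K,d\ge C$,*

$$\Big|\,M^*(K,d)-\frac{2c_\star K}{d}-\Lambda(K,d)\Big|\le\frac{\eta K}{d}+C.$$

*The same estimate holds for the least number of clients that control the rule.*

When a bounded number of clients suffices, we can locate each transition.

**Theorem 4.2.** *For every integer $M\ge2$ and $\eta\in(0,1)$ there is $C$ such that, for all $K,d\ge C$:*

- *if $d\ge(2+\eta)K\ln_{M-1}K$, then $M$ clients control the rule;*
- *if $d\le(2-\eta)K\ln_{M-1}K$, then $M^*(K,d)>M$.*

Thus two clients begin to suffice at $d\sim2K\ln K$, and three at $d\sim2K\ln\ln K$. The two-client attack has an explicit, non-asymptotic form.

**Proposition 4.3.** *If $K\ge3$ and $d\ge2K\ln(16K)$, two clients control the rule by submitting $w^*$ and $(K-1)w^*$.*

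For $K=20$, the federation size in the experiments of Karakulev et al. (2025), the condition is $d\ge231$.

One might try to restore robustness by scaling down the log-likelihood, replacing $p$ by $p^{\beta/d}$. Up to a constant factor, this replaces the number $d$ in (1) by $\beta$. The proofs never use the ambient dimension, and a constant factor only changes the auxiliary radii $D_0$ and $\Sigma$ in the appendix. All statements above therefore hold with $\beta$ in place of $d$. In particular, tolerating a fixed positive fraction of a large federation requires $\beta$ to stay bounded.

### 4.2. One Variance per Model Weight

Now use the likelihood $\mathcal N(\mu,\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2))$, where each iteration sets $\sigma_j^2$ to the weighted variance of coordinate $j$.

**Theorem 4.4.** *Let $K\ge4$ and $d\ge2$. Let $B$ index $K-2$ benign vectors whose $j$-th coordinates have empirical mean $m_j$ and variance $s_j^2$. Suppose that $w_{kj}\ne m_j$ for all $k\in B$ and $j\ge2$, and that*

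$$U:=\min_{k\in B}\sum_{j=2}^d\frac{(w_{kj}-m_j)^2}{s_j^2}\ge2\ln(20Kd).$$

*For all large $L$, the two submissions $(L,m_2,\dots,m_d)$ and $(L^2,m_2,\dots,m_d)$ keep the first coordinate of $\mu_t$ at least $L/2$ for every $t\ge2$.*

For example, let $K$ be even and let each benign coordinate consist of equally many entries $+1$ and $-1$. Then $U=d-1$, so two clients cause breakdown for every such $K$ up to $e^{(d-1)/2}/(20d)$. At the upper end of this range, the spherical rule withstands a number of clients that is exponential in $d$.

Hiding at the benign mean in all coordinates but one is an idea of El Mhamdi et al. (2018). It is also related to the masking of concentrated outliers (Rocke & Woodruff, 1996). Here the second client conceals the remaining coordinate for one iteration, and we show that the effect is permanent.

### 4.3. Limitations

The sharp results require large $K$ and large $d$ (or $\beta$). They make no claim about the scalar rule, $\beta=1$. The attacks rely on the initialization at the sample mean and on large submissions, so they do not cover robust initialization or norm clipping. Below the threshold we prove boundedness, without a useful bound on the bias. For the diagonal model we prove only an upper bound on the number of attackers needed.

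## 5. Conclusion

The subset rule behind Bayesian robust aggregation tolerates any malicious minority. In high dimension, its EM relaxation with the spherical Gaussian, started at the sample mean, tolerates only about $4.73\,K/d$ clients plus an iterated-logarithm term. This quantifies the concern of Karakulev et al. (2025) and identifies its mechanism: each group of outliers, before it is discarded, passes an exponentially amplified weight to the next.

## A. Formal Analysis

### A.1. Preliminaries

Except in A.6, assume $d\ge4$. The iteration commutes with translations. For a chosen origin, define

$$v_t=\sum_kq_k^t\|w_k\|^2=\sigma_t^2+\|\mu_t\|^2,\qquad y_t=\frac{d\|\mu_t\|^2}{2\sigma_t^2},$$

$$g_t(w)=\frac{p(w\mid\mu_t,\sigma_t^2)}{p(0\mid\mu_t,\sigma_t^2)}=\exp\Big(\frac{d}{2\sigma_t^2}\big(2\langle\mu_t,w\rangle-\|w\|^2\big)\Big)\le e^{y_t}.$$

Set $y_0=0$ and $g_0\equiv1$. If $\|w\|\ge4\|\mu_t\|$, then $g_t(w)\le e^{-du/4}$, where $u=\|w\|^2/\sigma_t^2$. Since $ue^{-du/4}$ decreases for $u\ge1$,

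$$\|w\|\ge\max\{4\|\mu_t\|,\sigma_t\}\ \Longrightarrow\ g_t(w)\le e^{-d/4}\ \text{ and }\ \|w\|^2g_t(w)\le\sigma_t^2e^{-d/4}.\tag{6}$$

From $\pi_k\le p_k/\lambda$ and $1/\pi_j=1+\lambda/p_j$ we obtain

$$\pi_k/\pi_j\le p_k/p_j+p_k/\lambda.\tag{7}$$

Put $\lambda_0=\min\{\varepsilon_0,1/(2K)\}$. Call an iteration *regular* if it starts with $\varepsilon\ge\lambda_0$. The first iteration is regular. We repeatedly use the following fact.

**(R)** *If iteration $t$ is regular and some $p_k\le\lambda_0$, then $\lambda\ge\lambda_0$ in all its updates, and iteration $t+1$ is regular.*

Indeed, $\lambda\ge\varepsilon\ge\lambda_0$ gives $\pi_k\le1/2$, so the next value of $\varepsilon$ is at least $1/(2K)$. Resetting $\varepsilon$ to $\varepsilon_0$ also preserves the bound.

Let $D_0=\sqrt d\,\lambda_0^{-1/d}$.

**Lemma A.1 (distant clients).** *Suppose that $m\ge1$ clients are at the origin, iteration $t$ is regular, and $\|w_k\|\ge\max\{4\|\mu_t\|,D_0\}$. Put $u=\|w_k\|^2/\sigma_t^2$. Then iteration $t+1$ is regular, $\pi_k\le e^{-du/4}$, and $q_k^{t+1}\le(2/m)e^{-du/4}$.*

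*Proof.* We have $\|w_k-\mu_t\|\ge\frac34\|w_k\|$ and $ue^{-u/16}\le16/e<2\pi$. Hence

$$p_k\le\Big(\frac{d\,ue^{-u/16}}{2\pi\|w_k\|^2}\Big)^{d/2}e^{-du/4}\le\lambda_0e^{-du/4}.$$

Now apply (R), and then (7) with a client $j$ at the origin. ∎

**Lemma A.2 (capture).** *Suppose that $m\ge Ke^{-d}$ clients submit $w^*$ and all others are at distance at least $D\ge D_0$ from it. If some regular iteration has $\sum_kq_k^t\|w_k-w^*\|^2\le D^2/16$, then the means converge to $w^*$, and $\pi_k\to0$ for all the other clients.*

*Proof.* Put the origin at $w^*$. Lemma A.1 applies to every other client, with $u\ge16$. So the next iteration is regular, and

$$v_{t+1}\le\frac{2K}{m}\,\sigma_t^2\max_{u\ge16}ue^{-du/4}\le32e^{-3d}v_t\le v_t/2.$$

By induction $v_t\to0$. Thus $\mu_t\to0$ and $\sigma_t\to0$, and Lemma A.1 gives $\pi_k\to0$. ∎

**Lemma A.3 (confinement).** *Suppose that a client is at the origin. For every $V$ there is $V'=V'(V,K,d,\varepsilon_0)$ such that $v_t\le V$ at a regular iteration implies $v_s\le V'$ for all $s\ge t$.*

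*Proof.* Choose $u_0\ge16$ such that $2Kue^{-du/4}\le1/2$ for all $u\ge u_0$. Put $V_i=(2u_0)^i\max\{V,D_0^2\}$. The intervals $(V_i/2,u_0V_i]$ for $0\le i\le K$ are disjoint, so one of them contains no $\|w_k\|^2$. Fix this $i$.

If no client has $\|w_k\|^2>u_0V_i$, then $v_s\le V_i$ always. Otherwise, consider a regular iteration $s$ with $v_s\le V_i$. Lemma A.1 applies to all these distant clients, with $u\ge u_0$. Hence iteration $s+1$ is regular and $v_{s+1}\le V_i/2+\sigma_s^2/2\le V_i$. Take $V'=V_K$. ∎

For reals $x_1,\dots,x_K$ that are not all equal, define the *limit iteration* by $q_k^1=1/K$ and

$$q_k^{t+1}\propto\exp\big(-d(x_k-\mu_t)^2/(2\sigma_t^2)\big),$$

where $\mu_t$ and $\sigma_t^2$ are the weighted mean and variance of the $x_k$.

**Lemma A.4 (large scale).** *Fix $x_1,\dots,x_K$, $R$ and $t$. Suppose that $\|w_k-Lx_k\xi\|\le R$ for all $k$, where $\xi$ is a unit vector. As $L\to\infty$, the weights $q^t$ converge to those of the limit iteration, uniformly in $\xi$ and the $w_k$. Iteration $t$ is regular for large $L$.*

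*Proof.* This is clear for $t=1$. If it holds at $t$, then $\sigma_t/L$ has a positive limit, and each $\|w_k-\mu_t\|^2/\sigma_t^2$ converges to its value in the limit iteration. All $p_k$ tend to zero, so (R) applies. Since $q_k^{t+1}\propto p_k/(1+p_k/\lambda)$ with $\lambda\ge\lambda_0$, the statement follows at $t+1$. ∎

### A.2. The Attacks

**Proof of Proposition 4.3.** Run the limit iteration on $n=K-2$ zeros and the points $1$ and $K-1$. Then $\mu_1=1$ and $\sigma_1^2=(n+n^2)/K\le K$, so $y_1\ge d/(2K)\ge\ln(16K)$. Comparing each weight with that of the point $1$ gives

$$\sum_kq_k^2(x_k-1)^2\le ne^{-y_1}+n^2e^{-n^2y_1}\le(n+1)e^{-y_1}<\tfrac1{16}.$$

Apply Lemma A.4 with $L=\|w^*\|$, and then Lemma A.2 with $m=1$ and $D=\|w^*\|-R$. ∎

**Proof of Proposition 3.1.**

*Step 1: positions.* Run the limit iteration with $K-M$ points at $0$ and $n_j$ points at $z_j$, where

$$1=z_1\ge z_2\ge\dots\ge z_{T+1}\ge0.$$

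On this compact convex set, $\mu_t$, $\sigma_t$ and $y_t$ are positive continuous functions of $z$. For $1\le t\le T$, define

$$\phi_t(z)=\mu_t\Big(1-\sqrt{(1-b_t/y_t)_+}\Big)\in(0,\mu_t].$$

Since $g_t(\theta\mu_t)=e^{y_t\theta(2-\theta)}$, the function $g_t$ increases on $[0,\mu_t]$. Moreover, $g_t(\phi_t)=e^{b_t}$ whenever $y_t\ge b_t$.

The map whose $j$-th component is $\min\{1,\phi_1,\dots,\phi_{j-1}\}$ sends our set continuously into itself. By Brouwer's theorem it has a fixed point. We use this point from now on, so that $z_{t+1}=\min\{z_t,\phi_t\}>0$.

*Step 2: each group receives its planned weight.* Put $N_t=n_te^{b_{t-1}}$ and $\tau=\zeta/5$. By (3), (4) and $b_t\ge1/d$, we have $N_t\ge K/d^2$ for $1\le t\le T+1$. We prove by induction, for these $t$, that

$$\max_{[0,z_t]}g_{t-1}=g_{t-1}(z_t)=e^{b_{t-1}},\qquad\sum_{j<t}n_jg_{t-1}(z_j)z_j^2\le\tau N_tz_t^2.\tag{8}$$

The case $t=1$ is immediate. Assume (8) for some $t\le T$, and put

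$$Z_i=\sum_{j=1}^{T+1}n_jg_{t-1}(z_j)z_j^i\quad(i=0,1,2),\qquad W=K-M+Z_0.$$

The groups $j<t$ have $z_j\ge z_t$, so they contribute at most $\tau N_tz_t^i$ to $Z_i$. The other groups lie in $[0,z_t]$. With (4), this gives

$$Z_i\le2\zeta Kz_t^i,\qquad Z_1\ge N_tz_t,\qquad Z_2\le(1+\tau)z_tZ_1,$$

and $(1-\zeta)K\le W\le(1+2\zeta)K$. Hence $\mu_t=Z_1/W\le z_t/4$ and $\sigma_t^2\le Z_2/W\le z_t^2$. Using Cauchy–Schwarz for the upper bound, we also have

$$(1-3\zeta)\frac{N_t}K\le\frac{\mu_t^2}{v_t}=\frac{Z_1^2}{WZ_2}\le\frac{Z_0}W\le\frac12.$$

Therefore $b_t\le y_t\le d/2$. It follows that $z_{t+1}=\phi_t\le z_t/4$, and the first part of (8) holds at $t+1$.

Next, $1-\sqrt{1-x}\ge x/2$ gives

$$z_{t+1}^2\ge\frac{\mu_t^2b_t^2}{4y_t^2}=\frac{\sigma_t^2b_t^2}{2dy_t}\ge\frac{\sigma_t^2}{d^4}.$$

All groups $j\le t$ satisfy the hypothesis of (6). Thus

$$\sum_{j\le t}n_jg_t(z_j)z_j^2\le K\sigma_t^2e^{-d/4}\le d^6e^{-d/4}N_{t+1}z_{t+1}^2\le\tau N_{t+1}z_{t+1}^2.$$

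This completes the induction.

*Step 3: capture.* By (8) and (4),

$$\sum_kq_k^{T+1}(x_k-z_{T+1})^2\le\Big(\frac K{N_{T+1}}+\tau\Big)z_{T+1}^2\le0.06\,z_{T+1}^2<\frac{z_{T+1}^2}{16}.$$

Every point outside the last group is at distance at least $z_{T+1}$ from it. Also, $n_{T+1}\ge Ke^{-b_T}\ge Ke^{-d}$. Let group $j$ submit $(z_j/z_{T+1})w^*$. Lemma A.4, followed by Lemma A.2 with $D=\|w^*\|-R$, proves the claim. ∎

### A.3. Proof of Proposition 3.2

Let $0<\delta\le1/100$ and $\rho=M/K\le\delta$. Fix benign vectors for which $M$ clients cause breakdown. Put the origin at one of them, and let $R$ bound their norms.

Choose $\Sigma>0$ so large that $R\le\delta\Sigma/\sqrt d$ and that $\sigma_t\ge\max\{\Sigma,\|\mu_t\|\}$ implies

$$p_k\le\delta\lambda_0\ \text{ for all }k,\qquad g_t(w_k)\ge1-\delta\ \text{ for benign }k.$$

This choice does not depend on the malicious vectors.

Let $E_t$ be the set of malicious clients with $\|w_k\|>\sigma_t$, and let $E_0=\emptyset$. Call an index $t\ge0$ *safe* if $|E_t|=M$ or

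$$\rho\,e^{y_t}(1+y_t)^2\le\delta.\tag{9}$$

The index $0$ is safe.

*Step 1: safe iterations contract.* Suppose that $0,\dots,t-1$ are safe and $\sigma_1,\dots,\sigma_{t-1}\ge\Sigma$. We claim that iteration $t$ is regular and

$$q_k^t\le\frac{1+4\delta}{K}\,g_{t-1}(w_k)\ \text{ for all }k,\qquad\|\mu_t\|\le R+\sqrt{2\delta v_t}.\tag{10}$$

If also $\sigma_t\ge\Sigma$, we claim that

$$\|\mu_t\|^2\le4\delta\sigma_t^2,\qquad\text{and}\qquad\sigma_t\le\sigma_{t-1}/2\ \text{ when }t\ge2.\tag{11}$$

We argue by induction. Regularity and the weight bound are immediate for $t=1$. For $t\ge2$, (11) at $t-1$ lets us use the choice of $\Sigma$, and (R) applies. The weights are proportional to $g_{t-1}(w_k)/(1+p_k/\lambda)$. The benign terms sum to at least $K(1-\delta)^2/(1+\delta)\ge K/(1+4\delta)$, which proves the weight bound.

The total malicious weight is therefore at most $2\delta$. This follows from (9) at $t-1$, or from (6) if $|E_{t-1}|=M$. Cauchy–Schwarz now gives the second part of (10).

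If $\sigma_t\ge\Sigma$, then $R\le\delta\sqrt{v_t}$. Thus $\|\mu_t\|^2\le3\delta v_t$, which gives the first part of (11). For $t\ge2$, the weight bound and $R^2\le\delta^2\sigma_t^2$ also give

$$\sigma_t^2\le2\rho\max_{k\text{ malicious}}\|w_k\|^2g_{t-1}(w_k).$$

If $|E_{t-1}|=M$, the second part of (11) follows from (6). Otherwise (9) holds at $t-1$. Write $y=y_{t-1}$ and $s=d\|w-\mu_{t-1}\|^2/(2\sigma_{t-1}^2)$. For every $w$,

$$\|w\|^2g_{t-1}(w)\le\frac{4\sigma_{t-1}^2}{d}(y+s)e^{y-s}\le\frac{4\sigma_{t-1}^2}{d}(1+y)e^y.$$

Hence

$$\sigma_t^2\le\frac{8\delta}{d(1+y_{t-1})}\,\sigma_{t-1}^2,\tag{12}$$

which completes the induction.

*Step 2: breakdown requires an unsafe index.* Suppose that every $t$ with $\sigma_1,\dots,\sigma_t\ge\Sigma$ is safe. By (11), there is a first $t$ with $\sigma_t<\Sigma$. This iteration is regular, and (10) gives $\sqrt{v_t}\le2(\Sigma+R)$. Lemma A.3 then bounds all later iterates independently of the malicious vectors.

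So some choice of malicious vectors has a first unsafe index $T\ge1$, with $\sigma_1,\dots,\sigma_T\ge\Sigma$. By (11),

$$E_1\subseteq\dots\subseteq E_T,\qquad|E_T|\le M-1.$$

The set $E_1$ is nonempty, since otherwise $v_1\le R^2+\rho\sigma_1^2<\sigma_1^2$. Thus $M\ge2$. Taking $\delta=1/100$ proves (a).

*Step 3: extracting the ladder.* Assume now that $\rho\sqrt d\le\delta$ and $\sqrt d\,e^{-d/8}\le\delta$. For $1\le t\le T$, put $n_t=|E_t\setminus E_{t-1}|$. Since $|E_{t-1}|<M$, inequality (9) holds at $t-1$. We use (10) to bound the weights of three classes of malicious clients.

- Clients outside $E_t$ have norm at most $\sigma_t$ and total weight at most $2\rho$. This is clear for $t=1$. For $t\ge2$ it follows from (12), which gives
$$\ln g_{t-1}(w_k)\le\sqrt{2dy_{t-1}}\;\sigma_t/\sigma_{t-1}\le4\sqrt\delta\le0.4.$$
- Clients in $E_{t-1}$ have total weight at most $e^{-d/4}$, by (6).
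- Clients in $E_t\setminus E_{t-1}$ have total weight at most $(1+4\delta)n_te^{y_{t-1}}/K$.

Applying Cauchy–Schwarz to the last two classes gives

$$\|\mu_t\|\le R+2\rho\sigma_t+\sqrt{v_t}\,\Big(e^{-d/8}+\sqrt{(1+4\delta)n_te^{y_{t-1}}/K}\Big).$$

Multiply by $\sqrt{d/2}/\sigma_t$ and use $v_t\le(1+4\delta)\sigma_t^2$. With $h=d/(2K)$, we obtain

$$\sqrt{y_t}\le(1+4\delta)\sqrt{hn_te^{y_{t-1}}}+4\delta.$$

The inequality $(a+b)^2\le(1+\delta)a^2+(1+1/\delta)b^2$ now yields

$$y_t\le e^{9\delta}hn_te^{y_{t-1}}+17\delta.$$

Therefore the numbers $b_t=(y_t-17\delta)_+$ form a ladder of rate $e^{26\delta}h$ and size at most $M-1$. Choose $\delta$ with $e^{26\delta}\le1+\zeta$.

Finally, $T$ is unsafe, so $e^{y_T}(1+y_T)^2>\delta K/M$. Since $K/M\ge\sqrt d$, this implies $b_T\ge(1-\zeta)\ln(K/M)$ once $d$ is large in terms of $\zeta$. This proves (b). ∎

### A.4. Proof of Theorem 4.2

We first bound the growth of a ladder. Let $G\ge1$ be at least its rate, put $f(x)=Ge^x$, and write $f^{(n)}$ for the $n$-fold composition. Since $f(x)\ge2x$,

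$$b_t\le n_tf(b_{t-1})\le f^{(n_t)}(b_{t-1}).\tag{13}$$

For $x\ge0$ we also have $f(x)+\ln(2G)\le e^{x+\ln(2G)}$. By induction,

$$f^{(n)}(x)\le\exp^{(n)}\big(x+\ln(2G)\big).\tag{14}$$

*Sufficiency.* Choose $\zeta\le1/20$ so that the rate in Proposition 3.1 is at least $(1+\eta/4)\ln_{M-1}K$. Take $T=M-1$, all $n_t=1$, and

$$b_t=(1+\eta/4)\ln_{M-t}K\qquad(1\le t\le T).$$

For large $K$, this is an increasing ladder with $b_1\ge1$. Moreover, $e^{b_T}=K^{1+\eta/4}\ge20K$ and $Me^{b_{T-1}}\le M(\ln K)^2\le\zeta K$. Proposition 3.1 applies.

*Necessity.* Suppose that $M^*\le M$. Since $M\sqrt d/K\to0$, Proposition 3.2 applies with $\zeta=\eta/16$. It gives a ladder of size at most $M-1$, height at least $(1-\eta/16)\ln(K/M)$, and rate at most $G=(1-\eta/4)\ln_{M-1}K$. By (13) and (14), for large $K$ its height is at most

$$f^{(M-1)}(0)=f^{(M-2)}(G)\le\exp^{(M-2)}\big((1-\eta/8)\ln_{M-1}K\big)\le(1-\eta/8)\ln K.$$

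This is a contradiction for large $K$. ∎

### A.5. Proof of Theorem 4.1

Fix $\zeta\le1/20$, small in terms of $\eta$. Implied constants may depend on $\zeta$, and $K,d$ are large in terms of $\zeta$.

*Upper bound.* Take an increasing sequence $(a_t)$ of cost at most $c_\star+\zeta$ in (5). Put

$$A=2/\zeta,\qquad H=(1-3\zeta)\frac d{2K},\qquad m=\min\{K,d\}.$$

Define $\ell_0=3\ln m$ and $\ell_{i+1}=2\ln\ell_i$, stopping at the first index $r$ with $\ell_r\le\max\{A,H\}$.

For $i<r$ we have $\ell_i>40$. Hence $\ell_{i+1}\le\ell_i/2$ and $\ell_{i+1}/4\le\ln(\ell_i/4)$. The first inequality gives $\sum_{i<r}1/\ell_i\le2/A=\zeta$. The second shows that $r=0$ or $r\le1+\log^*K-\log^*(H/4)$. In either case, $r\le\Lambda+O(1)$.

Choose the levels $b_1,\dots,b_T$ in two stages, always with $n_t=\lceil b_te^{-b_{t-1}}/H\rceil$.

1. If $H\ge A$, go directly to $\ell_r$, using one client. Otherwise, use the positive terms $a_t<\ell_r$ and then $\ell_r$. This takes $O(1)$ levels and at most $(c_\star+\zeta)/H+O(1)$ clients.
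2. Continue with $\ell_{r-1},\dots,\ell_0$. Since $\ell_ie^{-\ell_{i+1}}=1/\ell_i$, this takes at most $r+\zeta/H$ clients.

Finally, take $n_{T+1}=\lceil20K/m^3\rceil\le2+\zeta K/d$. The total number of clients is

$$M\le\frac{c_\star+2\zeta}{H}+\frac{\zeta K}d+\Lambda+O(1).\tag{15}$$

The levels increase, and $b_1$ is bounded below by a positive constant. The second condition in (4) holds because $e^{b_T}=m^3$. The first holds because $M/K=O(m^{-1/2})$ and $e^{b_{T-1}}\le\max\{\ell_0^2,e^A\}$. By Proposition 3.1, these $M$ clients control the rule.

*Lower bound.* If $d\ge K^{3/2}$, then $K/d$ and $\Lambda$ are at most $1$, and there is nothing to prove. Otherwise, (15) shows that $M^*\sqrt d/K\to0$ as $K,d\to\infty$. Proposition 3.2 then gives a ladder of rate $H=(1+\zeta)d/(2K)$, size less than $M^*$, and height at least $\frac14\ln d$.

Now choose $A>0$ with $\sum_{j\ge0}(A+j+1)e^{-A-j}\le\zeta$. Let $s$ be the first index with $b_s\ge A$, and put $n'=\lceil Ae^{-b_{s-1}}/H\rceil$. Then $1\le n'\le n_s$. The sequence $b_0,\dots,b_{s-1},A,A+1,\dots$ is admissible in (5), so

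$$\sum_{t<s}n_t+n'\ge\frac{c_\star-\zeta}{H}.\tag{16}$$

It remains to count the other $r'=n_s-n'+\sum_{t>s}n_t$ clients. Let $G=\max\{H,1\}$ and $b'=Hn'e^{b_{s-1}}\le A+He^A$. Then

$$b_s\le(1+n_s-n')\,b'\le f^{(n_s-n')}(b').$$

Together with (13) and (14), this gives

$$\tfrac14\ln d\le\exp^{(r')}\big(A+Ge^A+\ln(2G)\big).$$

Hence $r'\ge\log^*d-\log^*(d/K)-O(1)$, and also $r'\ge0$.

If $K\le d^2$, then $\log^*K\le\log^*d+1$, so $r'\ge\Lambda-O(1)$. If $K>d^2$, then $\Lambda\le\log^*K\le\zeta\sqrt K\le\zeta K/d$. In both cases, (16) gives

$$M^*\ge\frac{c_\star-\zeta}{H}+\Lambda-\frac{\zeta K}d-O(1).$$

For small $\zeta$, this and (15) prove the theorem. ∎

### A.6. Proof of Theorem 4.4

Fact (R) and inequality (7) hold for any likelihood. Translate so that $m_j=0$ for $j\ge2$. Put $\gamma=1/(10Kd)$, so that $e^{-U/2}\le\gamma/2$. We show that, for large $L$, every iteration $t\ge2$ is regular and has $q_k^t\le\gamma$ for all $k\in B$. Below, subscripts on $\mu$ and $\sigma$ denote coordinates.

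In the first iteration, $\mu_j=0$ and $\sigma_j^2\le s_j^2$ for $j\ge2$, and these values do not depend on $L$. Both $\mu_1$ and $\sigma_1$ are of order $L^2$. Hence all $p_k\to0$. The likelihood ratio of a benign client to the client with first coordinate $L$ is at most $e^{-U/2}+o(1)$. Now (R) and (7) prove the claim for $t=2$.

Assume the claim at $t$. The total benign weight $Q$ is at most $1/(10d)$, so $\mu_1\ge0.9L-O(1)$. For $j\ge2$, both malicious entries are zero. The weight bound and Cauchy–Schwarz therefore give

$$\sigma_j^2\le\gamma Ks_j^2=\frac{s_j^2}{10d},\qquad\frac{\mu_j^2}{\sigma_j^2}\le\frac Q{1-Q}\le\frac1{9d}.$$

Put $u_k=\sum_{j=1}^d(w_{kj}-\mu_j)^2/\sigma_j^2$. Since $(a-b)^2\ge a^2/2-b^2$, every benign client has $u_k\ge5dU-1$. The first-coordinate terms have weighted mean $1$, so some malicious client $i$ has $u_i\le1/(1-Q)+1/9\le3$. Therefore

$$p_k/p_i\le e^{-(5dU-4)/2}\le\gamma/2\qquad(k\in B).$$

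A univariate normal density at $x$ is at most $\min\{1/\sigma,1/|x-\mu|\}$. For $k\in B$ and $j\ge2$, we have $|w_{kj}|\le|w_{kj}-\mu_j|+\sigma_j$, so the $j$-th factor of $p_k$ is at most $2/|w_{kj}|$. The first factor is at most $2/L$ for large $L$. Thus $p_k\le C'/L$, where $C'$ depends only on the benign vectors and not on $t$.

For $L\ge2C'/(\gamma\lambda_0)$, fact (R) shows that iteration $t+1$ is regular, and (7) gives $q_k^{t+1}\le\gamma$. This completes the induction. In particular, the first coordinate of the mean is at least $0.9L-O(1)\ge L/2$ at every iteration $t\ge2$. ∎
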